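\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\overline{\mathcal B}}

\title{Accuracy Limits of Distributed Continuous-Time Optimization
on $\SO(3)$ from Inexact Relative Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

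\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a network can minimize a sum of local costs
on the rotation group when its agents exchange no messages and sense
their neighbors with errors of size at most $\delta$. Protocols may be
dynamic and discontinuous, and must work from every initial controller
state. We first prove that no protocol is both exact and robust: if it
is exact for $\delta=0$, as the signum--gradient law is, then its error
stays above a fixed constant for every $\delta>0$. We then find the
optimal order of the error on every connected graph, and show that it
is decided by the topology of the controller state spaces. Let each of
these be a closed manifold times a Euclidean space, with ultimately
bounded states. If all the manifolds have nonzero Euler characteristic,
which covers Euclidean controllers of every order, the optimal error is
of order $\sqrt\delta$ and a memoryless law attains it. If even one has
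Euler characteristic zero, for instance if a single agent carries a
phase oscillator, the optimal error is of order $D\delta$, where $D$ is
the graph diameter. On trees we also identify the coefficient of
$\sqrt\delta$ up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Spacecraft, cameras and mobile robots can often observe one another's
relative attitude without having a data link. This makes it attractive
to solve coordination problems by sensing alone. Distributed
optimization is a demanding test of that approach. The agents must end
up at nearly the same attitude, yet their differences in attitude are
their only source of information about one another's costs.

With perfect sensors, discontinuous feedback resolves this conflict.
Lin, Ren and Farrell~\cite{lin} combine signum coupling with local
gradients in Euclidean space. Wang and Ren~\cite{wr} prove that a
fixed-gain, memoryless signum--gradient law on $\SO(3)$ reaches
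consensus in finite time over trees and then converges exponentially to
the exact minimizer. They leave general graphs and sampled-data
implementations open. Their proof cancels the two signum terms of each
edge, which requires both endpoints to see exactly the same relative
rotation. Separate sensors do not, and neither do separate sampling
clocks. Mismatches of this kind are known to set rigid formations
adrift~\cite{mou}.

It is natural to hope that a better design is both exact and robust.
Sliding-mode differentiators have both properties~\cite{levant}. So
does the Wang--Elia optimization algorithm, which is input-to-state
stable (ISS)~\cite{bin}, but it transmits an auxiliary variable.
Ref.~\cite{zhang} analyzes one sign-based algorithm under independent
zero-mean Gaussian noise. The impossibility results
in~\cite{shi,qu,svl} concern restricted algorithm classes without
noise, and the one in~\cite{nozari} concerns differential privacy. To
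our knowledge, the best accuracy attainable from inexact relative
measurements has not been determined, even in Euclidean space.

\emph{This paper makes three contributions.}

(i)~We prove that exactness and robustness are incompatible for every
sensing-only protocol. Arbitrarily small errors can hold an exact
protocol at a fixed distance from the minimizer, even when all agents
have the same cost; see Theorem~\ref{thm}(i).

(ii)~We prove a square-root law for all bounded controllers whose state
spaces have nonzero Euler characteristic. Thus integrators, filters and
adaptive gains cannot improve on the exponent of a memoryless law,
which we construct. On trees the optimal error is $\sqrt{\bar D\delta}$
up to logarithmic factors, where $\bar D$ is the mean distance to a
median vertex; see Theorem~\ref{thm}(ii).

(iii)~We prove that this topological condition is the only obstruction.
If one agent has a state space of Euler characteristic zero, the whole
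network can attain error $O(D\delta)$, and no protocol does better; see
Theorem~\ref{thm}(iii).

Several ingredients come from other fields. Splicing executions is a
standard device in distributed computing~\cite{flm}, and our $D\delta$
lower bound is the shifting argument of clock
synchronization~\cite{biaz}. Treating a rest state as a locally
checkable certificate follows the theory of silent
self-stabilization~\cite{dgs}, and we count certificates by the
rectangle method~\cite{kn}. Signaling by motion appears in~\cite{sy},
and noise rejection by frequency modulation goes back to
Armstrong~\cite{armstrong}.

\section{Preliminaries}

\subsection{Geometry of $\SO(3)$}

Let $d$ be the bi-invariant distance on $\SO(3)$ given by the rotation
angle, and let $\cB_r$ be the closed ball of radius $r$ about $I$.
Write $\xi^\wedge\eta=\xi\times\eta$ and $\Exp\xi:=\exp(\xi^\wedge)$,
and let $\Log$ be the principal inverse of $\Exp$, with any choice at
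angle $\pi$. The map $\Exp$ is $1$-Lipschitz, and the differential of
$\Log$ has norm at most $\pi/2$ at angles below $\pi$. Gradients and
velocities are expressed in body coordinates.

If $\dot R_k=R_k\omega_k^\wedge$ and $\phi:=\Log(R_j^\top R_i)$ has
norm below $\pi$, the relative kinematics~\cite[Sec.~II-A]{wr} give
\begin{align}
\tfrac{d}{dt}\tfrac12\|\phi\|^2&=\phi^\top(\omega_i-\omega_j),
\label{eq:kin1}\\
\|\dot\phi-(\omega_i-\omega_j)\|&\le
C\|\phi\|(\|\omega_i\|+\|\omega_j\|).\label{eq:kin2}
\end{align}
Scalar functions act on vectors componentwise, $\odot$ is the
componentwise product, and $\sat$ clips to $[-1,1]$.

\subsection{Chordal costs}

For a \emph{target} $P\in\SO(3)$ let
$f_P(R):=\frac12\tr(I-P^\top R)=1-\cos d(R,P)$. If
$P^\top R=\Exp(\vartheta u)$ with $\|u\|=1$, then
$\nabla f_P(R)=u\sin\vartheta$, the vector of the skew part of
$P^\top R$. Hence $\nabla f_P$ is bounded by $1$ and $1$-Lipschitz, and
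\begin{equation}\label{eq:equiv}
\nabla f_{GP}(GR)=\nabla f_P(R),\qquad G\in\SO(3).
\end{equation}
The second derivative in a unit direction $\xi$ is
$\frac12(\tr P^\top R-\xi^\top P^\top R\xi)\ge\cos\vartheta$.

\subsection{Differential inclusions and Euler characteristic}

A closed manifold is smooth, compact and without boundary, and $\chi$
denotes the Euler characteristic. We use three classical facts.

(F1)~\cite[\S\S7--8]{filippov} Let $\cK$ be upper semicontinuous with
nonempty compact convex values, and let all maximal solutions of
$\dot x\in\cK(x)$ from a compact set $B$ exist on $[0,T]$. Let $V_k$ be
smooth fields such that
$\operatorname{dist}(V_k(x_k),\cK(x))\to0$ whenever $x_k\to x$. Then,
for large $k$, all trajectories of $V_k$ from $B$ exist on $[0,T]$ and
are arbitrarily close there to solutions from $B$.

(F2)~\cite{wilson} A compact, invariant, asymptotically stable set of a
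smooth field has a smooth, proper, strict Lyapunov function on its
basin.

(F3)~\cite[Ch.~5]{hirsch} A field on a compact manifold $S$ with
$\chi(S)\ne0$ that points strictly inward on $\partial S$ has a zero. A
closed connected manifold with $\chi=0$ carries a smooth field without
zeros.

\section{Problem Statement and Assumptions}

The agents $\cV=\{1,\dots,n\}$, $n\ge2$, obey
$\dot R_i=R_i\omega_i^\wedge$ and seek the minimizer $R^*$ of
$F:=\frac1n\sum_if_i$ on the operating ball $\cC:=\cB_\rho$. We fix
$0<\rho^*<\rho<\pi/2$ and $0<\mu<\cos\rho$.

\begin{assumption}[Sensing graph]\label{a:graph}
The graph is undirected and connected, with neighbor sets
$\mathcal N_i$ and diameter $D$.
\end{assumption}

Put $\bar D:=\min_o\frac1n\sum_i\operatorname{dist}(o,i)$ and
$\ell:=1+\ln n$. A vertex attaining the minimum is a \emph{median}.

\begin{assumption}[Costs]\label{a:cost}
(a)~Each $f_i$ is $C^2$ on $\SO(3)$, and $\nabla f_i$ is bounded by $1$
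and $1$-Lipschitz. (b)~$F$ is geodesically $\mu$-strongly convex on
$\cC$, and $R^*\in\cB_{\rho^*}$. (c)~Each $-\nabla f_i$ points weakly
inward on $\partial\cC$.
\end{assumption}

Such a tuple of costs is an \emph{instance}. Every problem
of~\cite{wr}, once recentered, extended outside $\cC$ and rescaled, is
an instance for some $\rho^*$ and $\mu$.

\begin{remark}[Test instances]\label{r:test}
Let $\rho_0:=\min\{\rho^*,\arccos\mu-\rho\}>0$. Chordal costs with
targets in $\cB_{\rho_0}$ form an instance. Their Hessians on $\cC$ are
at least $\cos(\rho+\rho_0)\ge\mu$. By~\cite[Lemma~1]{wr}, each descent
direction points strictly inward on $\partial\cB_r$ for
$\rho_0<r\le\rho$, which gives (c) and $R^*\in\cB_{\rho_0}$.
\end{remark}

Agent $i$ receives only $g_i\in\R^3$ and $Y_{ij}\in\SO(3)$,
$j\in\mathcal N_i$, where
\begin{equation}\label{eq:noise}
\|g_i-\nabla f_i(R_i)\|\le\delta,\qquad
d(Y_{ij},R_i^\top R_j)\le\delta .
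\end{equation}

\begin{definition}[Protocols and solutions]
Let $\cM_1,\dots,\cM_n$ be closed connected manifolds, possibly single
points, embedded in Euclidean spaces. A \emph{protocol} $\Gamma$ gives
agent $i$ a memory $z_i\in Z_i:=\cM_i\times\R^{k_i}$, $k_i\ge0$, and a
locally bounded law
\[
(\omega_i,\dot z_i)=\Gamma_i\bigl(z_i,g_i,(Y_{ij})_{j\in\mathcal N_i}\bigr).
\]
For $x=(R_i,z_i)_i$, let $H_\delta(x)$ be the set of joint velocities
produced by data satisfying~\eqref{eq:noise}. A
\emph{$\delta$-solution} is a locally absolutely continuous curve whose
velocity lies almost everywhere in the Krasovskii regularization
\[
\cK_\delta(x):=\bigcap_{r>0}\overline{\mathrm{co}}
\bigcup_{\operatorname{dist}(x',x)<r}H_\delta(x').
\]
\end{definition}

The laws may differ between agents and may be designed with full
knowledge of the graph and of $\delta$. Write $Z:=\prod_iZ_i$.

\begin{definition}[Ultimate error]
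$\err(\Gamma,\delta)$ is the infimum of all $\epsilon$ with the
following property. For each instance and each compact $K\subset Z$,
all maximal $\delta$-solutions from $\cC^n\times K$ exist on
$[0,\infty)$ and satisfy $\max_id(R_i(t),R^*)\le\epsilon$ after a
common time. The protocol is \emph{exact} if $\err(\Gamma,0)=0$. It is
\emph{bounded} if each instance has a compact $K_0\subset Z$ such that,
for each compact $K$, all $0$-solutions from $\cC^n\times K$ satisfy
$z(t)\in K_0$ after a common time.
\end{definition}

For a given graph and given $\cM_1,\dots,\cM_n$, we seek
\[
\err^*(\delta):=\inf\{\err(\Gamma,\delta):\Gamma\text{ bounded}\},
\]
where the dimensions $k_i$ are unrestricted. Positive constants $c,C$
depend only on $\rho,\rho^*,\mu$. The constants in $O_n(\cdot)$ and the
meaning of ``small $\delta$'' may also depend on $n$ and the $\cM_i$.

\section{Protocols and Main Result}

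Both protocols use a breadth-first spanning tree with root $o$. Agent
$i$ has depth $h_i$, parent $i^-$, children $\ch(i)$, and subtree
$S_i\ni i$ of size $n_i$. Note that $\sum_{i\ne o}n_i=\sum_ih_i$. Set
$\alpha_i:=h_i+1$ and $\sigma:=2\delta$. The \emph{offset}
$\phi_i:=\Log(R_{i^-}^\top R_i)$ is read by agent $i$ as
$y_i:=-\Log Y_{ii^-}$ and by its parent as $\hat y_i:=\Log Y_{i^-i}$.
For small $\delta$, both readings are within $\sigma$ of $\phi_i$ while
$\|\phi_i\|\le\rho+\pi/2$. Let $\gamma_0:=\eta_0/100$, where
$\eta_0\le1$ is the constant of Lemma~\ref{l:descent}.

\emph{Protocol A (memoryless).} Let $o$ be a median,
$a:=\sqrt{\bar D\delta/\ell}$, $\gamma:=\gamma_0$ and
$\varsigma_i:=(-1)^{h_i}$. Set
\begin{equation}\label{eq:A}
\begin{aligned}
n_iu_i&=\sat g_i+\textstyle\sum_{j\in\ch(i)}n_j\sat(\varsigma_j\hat y_j/a),\\
\omega_i&=-\alpha_i\sat\bigl((y_i-a\varsigma_iu_i)/\sigma\bigr),\quad i\ne o,\\
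\omega_o&=-\gamma u_o .
\end{aligned}
\end{equation}
Each agent displays the mean gradient of its subtree as an offset. The
alternating signs keep the offsets from adding up.

\emph{Protocol B (one pacemaker).} Let $o$ be an agent with
$\chi(\cM_o)=0$, and set
\begin{gather*}
a:=100\sigma,\quad\Omega:=\tfrac1{8a},\quad\kappa:=\tfrac\Omega{10},
\quad\lambda:=\tfrac\kappa{20n},\\
\beta:=24D,\quad\gamma:=\gamma_0/n .
\end{gather*}
The root runs a flow on $\cM_o$ that emits rare short pulses
$\Pi(t)\in[0,1]$; it is given by Lemma~\ref{l:pace} with $T=2/\gamma$.
The states in the other $\cM_i$ are frozen. Agent $i$ stores vectors
$v_i$, $\theta_i$ and $\hat\theta_j$, $j\in\ch(i)$, in $\R^3$. Let
$\zeta(y):=\sgn(y)\min\{1,(|y|/a-2)_+\}$, let
$\nu_i:=\|\zeta(y_i)\|_\infty$ for $i\ne o$, and let $\nu_o:=\Pi$. With
\[
u_i:=\sat(2\sin v_i),\qquad
r_j:=-2\kappa\sat(\hat y_j/a)\odot\sin\hat\theta_j,
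\]
the law is
\begin{equation}\label{eq:B}
\begin{aligned}
\dot\theta_i&=\Omega\mathbf 1+2\lambda n_iu_i-\nu_i\theta_i,\\
\dot{\hat\theta}_j&=\Omega\mathbf 1+r_j-\nu_i\hat\theta_j,\quad j\in\ch(i),\\
\dot v_i&=\frac{\lambda\sat g_i-2\lambda n_iu_i+\sum_{j\in\ch(i)}r_j}{7n_i}
-\nu_iv_i,\\
\omega_i&=-\alpha_i\Bigl[\sat\frac{y_i-a\cos\theta_i}{\sigma}
+\beta\zeta(y_i)\Bigr],\quad i\ne o,\\
\omega_o&=-2\gamma u_o+\beta\Pi\,(1,0,0)^\top .
\end{aligned}
\end{equation}
Each agent wobbles with amplitude $O(\delta)$ and encodes the gradient
sum of its subtree in the \emph{frequency}. Its parent counts the
cycles with a phase-locked loop. The pulses serve only to keep the
phases bounded: each full pulse tugs the formation and switches on the
leaks $\nu_i$.

\begin{theorem}[Optimal accuracy from relative measurements]\label{thm}
Let Assumptions~\ref{a:graph} and~\ref{a:cost} hold.
\begin{enumerate}
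\item[(i)] \emph{Exactness excludes robustness.} For every protocol,
$\err(\Gamma,0)<\delta/2$ implies
\[
\err(\Gamma,\delta)\ge\rho_0-\err(\Gamma,0).
\]
In particular, an exact protocol has $\err(\Gamma,\delta)\ge\rho_0$ for
every $\delta>0$.
\item[(ii)] \emph{Square-root law.} If $\chi(\cM_i)\ne0$ for all $i$,
then for small $\delta$
\[
c\sqrt\delta\le\err^*(\delta)\le C\sqrt{\ell\bar D\delta}.
\]
On trees, also $\err^*(\delta)\ge c\sqrt{\bar D\delta/\ell}$.
Protocol~A attains the upper bound.
\item[(iii)] \emph{Linear law.} If $\chi(\cM_o)=0$ for some $o$, then
for small $\delta$
\[
D\delta/4\le\err^*(\delta)\le CJD\delta,
\]
where $J$ depends only on $\cM_o$. The lower bound holds for every
protocol, and Protocol~B attains the upper bound.
\end{enumerate}
For both protocols and all $t\ge10$, the error exceeds the stated upper
bound by at most $Ce^{-c\gamma t}$.
\end{theorem}

\begin{corollary}[Asynchronous sampling]
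Let each agent sample its sensors with errors at most $\delta'$, at
time $0$ and then at arbitrary instants at most $h$ apart. Let it hold
the command~\eqref{eq:A}, tuned to $\delta:=\delta'+4(D+1)h$, between
samples. For small $\delta$, the ultimate error is at most
$C\sqrt{\ell\bar D\delta}$ on every connected graph.
\end{corollary}
\begin{proof}
All speeds are below $2(D+1)$, so the held data
satisfy~\eqref{eq:noise} at all times.
\end{proof}

\begin{remark}[The signum law and ISS]
On trees, the law of~\cite{wr} with gain ratio above $n/2$ is exact.
Its analysis rests on~\cite[Lemma~2(i)]{wr}, whose proof applies
unchanged to $\cK_0$. By~(i), no sensing-only modification can make it
robust and keep it exact. Prescribing the initial memory does not
restore ISS either. Splicing whole solutions in Step~1 below, rather
than their tails, gives sensor errors that tend to zero while the
attitudes converge to the wrong point.
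\end{remark}

\section{Proof of the Main Result}

\subsection{Splicing and equilibria}

\begin{lemma}[Splicing]\label{l:splice}
For each $i$, let $x^i=(R^i_j,z^i_j)_j$ be a $0$-solution on
$[0,\infty)$ for chordal targets $(P^i_j)_j$. Let $G_i\in\SO(3)$ and
$Q_i:=G_iR^i_i$. Suppose that at all times
\[
d\bigl((R^i_i)^\top R^i_j,\,Q_i^\top Q_j\bigr)<\delta,
\qquad i\in\cV,\ j\in\mathcal N_i .
\]
Then $x=(Q_i,z^i_i)_i$ is a $\delta$-solution for the targets
$(G_iP^i_i)_i$.
\end{lemma}
\begin{proof}
Fix a time at which every $x^i$ satisfies its inclusion. Let $A_i(r)$
be the set of values of $\Gamma_i$ on the $r$-neighborhood of the
memory and exact data of agent $i$ in $x^i$. The velocity of that agent
lies in $\overline{\mathrm{co}}\,A_i(r)$ for every $r>0$, and left
translation does not change it. By~\eqref{eq:equiv} and the strict
inequality, for small $r$ all data in these neighborhoods
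satisfy~\eqref{eq:noise} at the attitudes $(Q_i)_i$. Each element of
$\prod_iA_i(r)$ therefore lies in $H_\delta(x')$ for some $x'$ that
differs from $x$ only in its memories, by less than $r$ each. The
closed convex hull of a product is the product of the closed convex
hulls, so the joint velocity lies in $\cK_\delta(x)$.
\end{proof}

\begin{lemma}[Forced equilibrium]\label{l:eq}
Let $\Gamma$ be bounded, let $\chi(\cM_i)\ne0$ for all $i$, and let
$\err(\Gamma,0)<\epsilon\le\rho$. Then each instance with $R^*=I$ has a
constant $0$-solution with all attitudes in $\cB_\epsilon$.
\end{lemma}
\begin{proof}
Put $\cM:=\prod_i\cM_i$, so that $\chi(\cM)\ne0$. Let
$B:=\cB_\epsilon^{\,n}\times\cM\times W$, where $W$ is a closed
Euclidean ball with $K_0\subset\cM\times\operatorname{int}W$. There is
$T>0$ such that all $0$-solutions from $B$ lie in
$\operatorname{int}B$ for $t\ge T$. Suppose that $0\notin\cK_0(x)$ for
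all $x\in B$.

Average the values of $H_0$ with smooth partitions of unity of mesh
$1/k$ and project onto the tangent spaces. This yields fields $V_k$ as
in~(F1). Fix $k$ so large that $V_k$ has no zero in $B$ and its flow
satisfies $\Phi_t(B)\subset\operatorname{int}B$ for $t\in[T,2T]$. By
iteration, $\bigcup_{t\ge T}\Phi_t(B)$ equals the compact set
$\Phi_{[T,2T]}(B)\subset\operatorname{int}B$. So the $\omega$-limit set
of $B$ lies in $\operatorname{int}B$. It attracts its neighborhood $B$
uniformly and is therefore asymptotically stable.

By~(F2), a small sublevel set $S\subset B$ of a Lyapunov function is a
compact manifold with boundary, $V_k$ points strictly inward on
$\partial S$, and $\Phi_\tau(B)\subset S$ for some $\tau$. Let
$\iota:S\to B$ be the inclusion. Forward invariance of $S$ gives
$\Phi_\tau\circ\iota\simeq\mathrm{id}_S$. The projection $\mathrm{pr}$
onto $\cM$ is defined on the whole state space, so the flow gives
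$\mathrm{pr}\circ\iota\circ\Phi_\tau\simeq\mathrm{pr}|_B$. Since
$\mathrm{pr}|_B$ is a homotopy equivalence,
$\iota\circ\Phi_\tau\simeq\mathrm{id}_B$. Hence
$\chi(S)=\chi(\cM)\ne0$, and (F3) gives a zero of $V_k$ in $S$, a
contradiction.
\end{proof}

\subsection{Counting equilibria}

Let $b:=\frac12\sin(\rho_0/2)$. Call $p\in([-b,b]^3)^n$
\emph{balanced} if $\sum_ip_i=0$, and write
$\Sigma_S(p):=\sum_{i\in S}p_i$. For balanced $p$ there are targets in
$\cB_{\rho_0/2}$ with $\nabla f_i(I)=p_i$, and their minimizer is $I$.
In this subsection we assume that
\begin{equation}\label{eq:eps}
\err(\Gamma,\delta)<\epsilon\le b/(2n),
\end{equation}
and that each balanced $p$ has been assigned a constant $0$-solution
with attitudes $R_i(p)\in\cB_\epsilon$.

An \emph{anchored partition} consists of a set $U\subset\cV$ and a
partition of $\cV$ into blocks $\cV_u\ni u$, $u\in U$, such that every
edge between different blocks has both ends in $U$. A nonempty set $A$
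of balanced vectors is \emph{coherent} if, for every such edge
$\{u,v\}$, the set $\{R_u(p)^\top R_v(p):p\in A\}$ has diameter less
than $\delta$.

\begin{lemma}[Coherent sets are small]\label{l:count}
(i)~If $A$ is coherent and $p^u\in A$ for $u\in U$, then
$\|\sum_u\Sigma_{\cV_u}(p^u)\|\le2n\epsilon$.

(ii)~Order $U=\{u_0,\dots,u_m\}$, $m\ge1$. Let $\mathcal Q$ be the set
of $q\in(\R^3)^n$ that vanish outside $U$, sum to zero, and have all
partial sums $q_{u_0}+\dots+q_{u_l}$ in $[-b/4,b/4]^3$. If $p'$ is
balanced and $\|p'\|_\infty\le b/2$, then any cover of $p'+\mathcal Q$
by coherent sets has at least $(bm/(8n\epsilon))^{3m}$ members.
\end{lemma}
\begin{proof}
(i)~Fix $p^*\in A$. For $i\in\cV_u$, let $x^i$ be the equilibrium of
$p^u$ and let $G_i:=R_u(p^*)R_u(p^u)^\top\in\cB_{2\epsilon}$. Relative
rotations within a block are unchanged. On an edge between blocks,
$Q_u^\top Q_v=R_u(p^*)^\top R_v(p^*)$. By coherence,
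Lemma~\ref{l:splice} gives a constant $\delta$-solution. Since
$\epsilon\le\rho_0/16$, its targets lie in $\cB_{\rho_0}$ and its
attitudes lie in $\cC$. Every $Q_i$ is thus within $\epsilon$ of the
new minimizer. The gradient of agent $i$ at $Q_i$ is within $\epsilon$
of its gradient at that minimizer and, by~\eqref{eq:equiv}, within
$\epsilon$ of $p^u_i$. The gradients at the minimizer sum to zero,
which proves~(i).

(ii)~All elements of $p'+\mathcal Q$ are balanced. In the coordinates
$(q_{u_0},\dots,q_{u_{m-1}})$ this set has volume $(b/2)^{3m}$, because
passing to partial sums has determinant one. Take a coherent subset and
a component $k\in\{1,2,3\}$. We have
$\Sigma_{\cV_u}(p'+q)=\Sigma_{\cV_u}(p')+q_u$. Apply~(i) once with
every $q_{u,k}$ near its supremum and once with every $q_{u,k}$ near
its infimum. The oscillations of the $q_{u,k}$ then sum over $u$ to at
most $4n\epsilon$. By the AM--GM inequality, the subset lies in a box
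of volume at most $(4n\epsilon/m)^{3m}$.
\end{proof}

\subsection{Tracking, descent and pulses}

Where they operate, Protocols A and B are continuous, so
$\cK_\delta=\mathrm{co}\,H_\delta$. The pointwise estimates below hold
for all data satisfying~\eqref{eq:noise} and are preserved by convex
combinations. They therefore hold almost everywhere along
$\delta$-solutions.

\begin{lemma}[Offset regulation]\label{l:track}
Fix $A\ge1$, and let $\tau>0$ be small in terms of $A$ and $\rho$.
Write $\phi=\phi_i$. Suppose that $\|\phi(0)\|\le2\rho$,
$\|\omega_{i^-}\|_\infty\le A-1$ and $\|\omega_i\|_\infty\le A$, and
that $\omega_{i,k}=-A\sgn\phi_k$ whenever $|\phi_k|\ge\tau$ and
$\|\phi\|\le\rho+\pi/2$.

(i)~Then $\|\phi\|\le2\rho$ always, and $\|\phi\|_\infty\le\tau$ for
$t\ge8$.

(ii)~On an interval in $[8,\infty)$, let $\|\dot s\|_\infty\le1/4$ and
$\tau'>0$, and suppose that
$(\omega_{i,k}-\omega_{i^-,k})\sgn(\phi_k-s_k)\le-1$ whenever
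$|\phi_k-s_k|\ge\tau'$. Then $|\phi_k-s_k|$ decreases at rate at least
$1/2$ whenever it is at least $\tau'$.
\end{lemma}
\begin{proof}
Each component contributes at most $-|\phi_k|+2A\tau$
to~\eqref{eq:kin1}. Thus $\|\phi\|$ decreases at rate at least $1/2$
while it exceeds $12A\tau$, and $\|\phi\|\le12A\tau$ for $t\ge7$. From
then on the right side of~\eqref{eq:kin2} is at most
$CA^2\tau\le1/4$. This proves~(ii), already on $[7,\infty)$. Taking
$s=0$ and $\tau'=\tau$, with $24A\tau\le1$, gives~(i).
\end{proof}

\begin{lemma}[Perturbed descent]\label{l:descent}
There is $\eta_0\in(0,1]$, depending only on $\rho,\rho^*,\mu$, with
the following property. Let $Q(0)\in\cC$, and let $Q$ have velocity
$-\gamma\nabla F(Q)+w$, where $\int_{\mathcal I}\|w\|\le6$ on all
intervals $\mathcal I$ of length at most $1/\gamma$. Let $\eta(t)$ be
the supremum of $\|\int_{\mathcal I}w\|$ over such intervals in
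$[t,\infty)$. If $\eta(0)\le\eta_0$, then for $t\ge t_0\ge0$
\[
d(Q(t),R^*)\le Ce^{-c\gamma(t-t_0)}+C\eta(t_0).
\]
\end{lemma}
\begin{proof}
Choose an integer $H$ with $\pi e^{-\mu H}\le(\rho-\rho^*)/2$. Let
$Q(t')\in\cC$, and let $\bar Q$ be the unperturbed solution with
$\bar Q(t')=Q(t')$. It remains in $\cC$ by Assumption~\ref{a:cost}(c)
and Nagumo's theorem. Strong convexity and~\eqref{eq:kin1} give
$d(\bar Q(t),R^*)\le e^{-\mu\gamma(t-t')}d(Q(t'),R^*)$.

Let $t-t'\le H/\gamma$ and $W(t):=\int_{t'}^tw$. Then
$\|W\|\le H\eta(t')$, and the matrix
\[
\textstyle\int_{t'}^tQw^\wedge=Q(t)W(t)^\wedge-\int_{t'}^t\dot QW^\wedge
\]
has norm at most $C\eta(t')$. The map $Q\mapsto Q\,\nabla F(Q)^\wedge$
has an absolute Lipschitz constant, so Gr\"onwall's inequality gives
$d(Q(t),\bar Q(t))\le C_1\eta(t')$ for a constant $C_1\ge1$.

Set $\eta_0:=(\rho-\rho^*)/(2C_1)$ and $d_k:=d(Q(kH/\gamma),R^*)$. By
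induction, $d_k\le\rho-\rho^*$ for $k\ge1$. Hence
$Q(kH/\gamma)\in\cC$ and $d_{k+1}\le d_k/2+C_1\eta(kH/\gamma)$ for all
$k$. Iterate this inequality, and use the comparison with $\bar Q$ at
intermediate times.
\end{proof}

\begin{lemma}[Pacemaker]\label{l:pace}
If $\chi(\cM_o)=0$, there is an integer $J$ such that, whenever
$T\ge3a>0$, some smooth flow on $\cM_o$ and some continuous
$\Pi:\cM_o\to[0,1]$ have the following properties along every orbit.
(i)~In each interval of length $T$, the times with $\Pi>0$ are covered
by $J$ intervals of length $3a$. (ii)~Each interval of length $3T$
contains an interval of length $a$ on which $\Pi=1$.
\end{lemma}
\begin{proof}
Take a field without zeros, by~(F3). By compactness there are $t_*>0$,
flow boxes $(-3t_*,3t_*)\times W_k$, $1\le k\le J$, in which the field
is $\partial/\partial s$, and compact $W_k'\subset W_k$ such that the
sets $[-t_*,t_*]\times W_k'$ cover $\cM_o$. Rescale the field so that
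$t_*=T$. Let $\Pi_k$ be a continuous $[0,1]$-valued function with
compact support in $[T,T+3a]\times W_k$ that equals $1$ on
$[T+a,T+2a]\times W_k'$. Put $\Pi:=\max_k\Pi_k$.

The covering property gives~(ii). An orbit with $\Pi_k>0$ at time $t$
lies in box $k$ throughout $[t-T,t]$. So two times with $\Pi_k>0$ that
are at most $T$ apart are at most $3a$ apart, which gives~(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\emph{Step 1: Exactness excludes robustness.}
We may assume $\err(\Gamma,0)<\rho_0$. Take
$\err(\Gamma,0)<\epsilon<\min\{\delta/2,\rho_0\}$ and $P$ with
$d(P,I)=\rho_0$. In the $i$th instance, give agent $i$ the target $P$,
one other agent the target $P^\top$, and the rest the target $I$. The
minimizer is $I$, so a tail $x^i$ of a $0$-solution has all attitudes
in $\cB_\epsilon$. Since $d(R^i_j,R^j_j)\le2\epsilon<\delta$,
Lemma~\ref{l:splice} applies with $G_i=I$. It gives a $\delta$-solution
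that remains in $\cB_\epsilon$ although every target is $P$. Thus
$\err(\Gamma,\delta)\ge\rho_0-\epsilon$, and (i) follows.

\emph{Step 2: The linear lower bound.}
Let $2D\delta\le\rho_0$, and suppose
$\err(\Gamma,\delta)<\epsilon<D\delta'/4$ for some $\delta'<\delta$.
Choose vertices $u,v$ at distance $D$ and a unit vector $\xi$. Let
every $x^i$ be the same $0$-solution, with all targets $I$ and all
attitudes in $\cB_\epsilon$. Put
$G_i:=\Exp(\operatorname{dist}(u,i)\delta'\xi)$. On edges
$d(G_i,G_j)\le\delta'$, so Lemma~\ref{l:splice} gives a
$\delta$-solution of a test instance, with attitudes in $\cC$. It
satisfies $d(Q_u,Q_v)\ge D\delta'-2\epsilon>2\epsilon$ forever, a
contradiction. Hence $\err(\Gamma,\delta)\ge D\delta/4$ for every
protocol.

\emph{Step 3: The square-root lower bounds.}
Let $\Gamma$ be bounded and let all $\chi(\cM_i)\ne0$. If no $\epsilon$
satisfies~\eqref{eq:eps}, the bounds are immediate for small $\delta$.
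Otherwise fix any such $\epsilon$ and take the equilibria from
Lemma~\ref{l:eq}. By Step~2, $\epsilon>\delta/4$. A grid in exponential
coordinates therefore partitions $\cB_{2\epsilon}$ into at most $L^3$
\emph{cells} of diameter less than $\delta/2$, with
$L\le C\epsilon/\delta$.

On a general graph take $U=\cV$, singleton blocks and $p'=0$. Classify
$p$ by the cells of $R_1(p)^\top R_i(p)$, $i\ge2$. Each class is
coherent, by bi-invariance of $d$, and there are at most $L^{3(n-1)}$
classes. Lemma~\ref{l:count}(ii) with $m=n-1\ge n/2$ gives
$L\ge b/(16\epsilon)$. Hence $\epsilon\ge c\sqrt\delta$.

Now let the graph be a tree, rooted at a median $o$. Let $m(s)$ be the
number of $i\ne o$ with $n_i\ge s$. Since $\sum_{s=1}^nm(s)=n\bar D$
and $\sum_{s=1}^n1/s\le\ell$, some $s$ satisfies
\begin{equation}\label{eq:sm}
sm\ge n\bar D/\ell,\qquad m:=m(s).
\end{equation}
Let $U$ be the subtree formed by $o$ and these $m$ agents, in
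depth-first order. Deleting its $m$ edges defines an anchored
partition.

Because $o$ is a median, every branch at $o$ has at most $n/2$
vertices. The branches and the singleton $\{o\}$ can thus be split into
two groups of sizes $n_\pm\in[n/4,3n/4]$. Give the vertices of these
groups the weights $w_i:=\pm n/(4n_\pm)$. Then $\sum_iw_i=0$ and
$1/3\le|w_i|\le1$. Let $\xi$ range over a grid of spacing $7b/s$ in
$[-b/2,b/2]^3$ with $k^3$ points, where $k\ge s/7$. Put
$\mathcal P_\xi:=(w_i\xi)_i+\mathcal Q$.

For $i\in U\setminus\{o\}$, the set $S_i\cap U$ is consecutive in the
depth-first order. Hence
$\|\Sigma_{S_i}(p)-n_iw_i\xi\|_\infty\le b/2$ on $\mathcal P_\xi$. If
$p\in\mathcal P_\xi$ and $\tilde p\in\mathcal P_{\tilde\xi}$ with
$\xi\ne\tilde\xi$, it follows that
\[
\|\Sigma_{S_i}(p)+\Sigma_{\cV\setminus S_i}(\tilde p)\|
\ge\tfrac73b-b>2n\epsilon .
\]
By Lemma~\ref{l:count}(i) for the two blocks $S_i$ and
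$\cV\setminus S_i$, the rotation $R_{i^-}^\top R_i$ lies in different
cells for $p$ and $\tilde p$. So if it visits $L_i(\xi)$ cells on
$\mathcal P_\xi$, then $\sum_\xi L_i(\xi)\le L^3$.

Some $\xi$ therefore has $\frac1m\sum_iL_i(\xi)\le(L/k)^3$. By the
AM--GM inequality, the cells of the $m$ edges split $\mathcal P_\xi$
into at most $(L/k)^{3m}$ coherent classes. Lemma~\ref{l:count}(ii)
gives $L\ge kbm/(8n\epsilon)$. With~\eqref{eq:sm}, this yields
$\epsilon^2\ge c\bar D\delta/\ell$.

\emph{Step 4: Accuracy of Protocol A.}
We have $\|u_i\|_\infty\le1$, and $2\sigma\le a$ for small $\delta$.
Lemma~\ref{l:track} with $A=\alpha_i$ and $\tau=2a$ gives
$\|\phi_i\|_\infty\le2a$ for $t\ge8$. Define
\[
\bar u_i:=\tfrac1{n_i}\textstyle\sum_{j\in S_i}\nabla f_j(R_o),
\qquad s_i:=a\varsigma_i\bar u_i .
\]
Then $\|\dot s_i\|\le2a\gamma\le1/4$.

Suppose that $\|g_j-\nabla f_j(R_o)\|\le\Delta$ for all $j$ and all
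$t\ge t_1$, where $t_1\ge8$. Define $E_i$ by
\[
n_iE_i:=\textstyle\sum_{j\in S_i}(3\sigma n_j+a\Delta).
\]
We claim that $\|\phi_i-s_i\|_\infty\le E_i-\sigma$ for $i\ne o$ and
$t\ge t_1+1$. Argue from the leaves upward. Once the bound holds for
the children of $i$, \eqref{eq:A} gives
\begin{equation}\label{eq:u}
a\|u_i-\bar u_i\|_\infty\le
\frac{a\Delta+\sum_{j\in\ch(i)}n_jE_j}{n_i}=E_i-3\sigma .
\end{equation}
So $\omega_{i,k}=-\alpha_i\sgn(\phi_{i,k}-s_{i,k})$ whenever
$|\phi_{i,k}-s_{i,k}|\ge E_i-\sigma$. By Lemma~\ref{l:track}(ii), the
bound for $i$ holds after a further time $6a$. As $6aD\le1$ for small
$\delta$, the claim follows.

Use the claim first with $t_1=8$ and $\Delta=\delta+4Da$. Since
$a^2=O_n(\delta)$, it gives $\phi_i=s_i+O_n(\delta)$ for $t\ge9$.
Expanding the product of the $\Exp\phi_{i_l}$ along the tree path
$o,i_1,\dots,i_h=j$, we obtain
\[
d(R_o,R_j)\le a\bigl\|\textstyle\sum_l(-1)^l\bar u_{i_l}\bigr\|+O_n(\delta).
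\]
The subtrees along the path are nested, so
\[
\|\bar u_{i_l}-\bar u_{i_{l+1}}\|\le
2\Bigl(1-\frac{n_{i_{l+1}}}{n_{i_l}}\Bigr)
\le2\ln\frac{n_{i_l}}{n_{i_{l+1}}}.
\]
Pairing consecutive terms bounds the alternating sum by $1+2\ln n$.
Thus $d(R_o,R_j)+\delta\le3a\ell$ for $t\ge9$ and small $\delta$.

Use the claim again with $t_1=9$ and $\Delta=3a\ell$. For $t\ge10$,
\eqref{eq:u} at the root gives
\[
\|u_o-\nabla F(R_o)\|_\infty\le3\sigma\bar D/a+3a\ell
=9\sqrt{\ell\bar D\delta}.
\]
Apply Lemma~\ref{l:descent} to $R_o$, with $\|w\|\le3\gamma$,
$\eta(10)\le C\sqrt{\ell\bar D\delta}$ and
$\eta(0)\le30\gamma+\eta(10)\le\eta_0$. Together with
$d(R_o,R_j)\le3a\ell$, this proves the upper bound in~(ii) and its
transient estimate.

\emph{Step 5: Protocol B is bounded.}
Lemma~\ref{l:track} applies with $A=\alpha_i(1+\beta)$ and $\tau=4a$.
Whatever the memories are, for $t\ge8$
\begin{equation}\label{eq:tight}
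\|\phi_i\|_\infty\le4a,\qquad d(R_i,R_o)\le7aD .
\end{equation}
Consider an interval of length $a$ in $[8,\infty)$ on which $\Pi=1$.
Comparing with a uniform rotation by~\eqref{eq:kin1}, the root is
displaced by at least $(\beta-1)a$. By~\eqref{eq:tight}, each $i\ne o$
is displaced by at least $(\beta-1)a-14aD\ge9aD$. Its speed is at most
$4D(1+\beta\nu_i)$, so $\int\nu_i\ge a/\beta$ over the interval. The
same bound is clear for the root.

By Lemma~\ref{l:pace}(ii), such an interval occurs in every window of
length $3T$. Each Euclidean memory of agent $i$ has the form
$\dot\Theta=-\nu_i\Theta+(\text{uniformly bounded input})$. It
therefore enters a fixed ball, uniformly over compact sets of initial
values. This holds for all $\delta$-solutions.

\emph{Step 6: Accuracy of Protocol B.}
Call $t\ge10$ \emph{quiet} if $\Pi=0$ on $[t-12aD,t]$; here $12aD\le1$.
We first show that at quiet times all $\nu_i$ vanish and
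\begin{equation}\label{eq:lock}
\|\phi_i-a\cos\theta_i\|_\infty\le2\sigma,\qquad i\ne o .
\end{equation}
While $\Pi=0$, we have $\|\omega_o\|_\infty\le\alpha_o$. Suppose
$\|\omega_{i^-}\|_\infty\le\alpha_{i^-}$. Lemma~\ref{l:track}(ii) with
$s=0$ and $\tau'=a+2\sigma$ gives $\|\phi_i\|_\infty\le a+2\sigma$
within time $6a$. Then $\zeta(y_i)=0$ and
$\|\omega_i\|_\infty\le\alpha_i$. After time $6aD$ all leaks are thus
off, and $a\|\dot\theta_i\|_\infty\le1/4$. The same lemma with
$s=a\cos\theta_i$ and $\tau'=2\sigma$ gives~\eqref{eq:lock} within a
further $6a$.

Next, let $[t_1,t_2]$ consist of quiet times. Fix $j\ne o$ and one
component, and put $\psi_j:=\theta_j-\hat\theta_j$. By~\eqref{eq:lock},
\[
|r_j-\kappa\sin\psi_j+\kappa\sin(\theta_j+\hat\theta_j)|
\le6\kappa\sigma/a=0.06\kappa .
\]
Moreover, $\dot\psi_j=2\lambda n_ju_j-r_j$, with
$|2\lambda n_ju_j|\le0.1\kappa$ and $|r_j|\le2\kappa$. The corrected
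phase $\tilde\psi_j:=\psi_j+\frac1{20}\cos(\theta_j+\hat\theta_j)$
therefore satisfies
\[
|\dot{\tilde\psi}_j+\kappa\sin\tilde\psi_j|
\le\bigl(0.1+0.06+\tfrac{2.1}{20}+\tfrac1{20}\bigr)\kappa<\kappa/2 .
\]
It cannot cross $\pi/2+2\pi\mathbb Z$ upward or $-\pi/2+2\pi\mathbb Z$
downward. Hence $|\psi_j(t)-\psi_j(t_1)|\le2\pi+0.1<7$ on $[t_1,t_2]$,
from any initial phase.

Put
$\tilde v_i:=v_i+\frac1{7n_i}\sum_{j\in\ch(i)}(\psi_j-\psi_j(t_1))$.
Then $|\tilde v_i-v_i|\le1<\pi/3$, and
\begin{equation}\label{eq:queue}
\frac{7n_i}{\lambda}\,\dot{\tilde v}_i
=\sat g_i+\sum_{j\in\ch(i)}2n_ju_j-2n_iu_i .
\end{equation}
When $\tilde v_i$ is near $\pi/2+2\pi\mathbb Z$ we have $u_i=1$, so the
right side is at most $1+2(n_i-1)-2n_i=-1$. Symmetrically, it is at
least $1$ near $-\pi/2+2\pi\mathbb Z$. Thus $\tilde v_i$ stays within
$2\pi$ of its value at $t_1$. Summing~\eqref{eq:queue} over $i$ cancels
every $u_j$ with $j\ne o$. Since $\sum_in_i\le n(D+1)$,
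\[
\Bigl\|\int_{t_1}^{t_2}\Bigl(2u_o-\frac1n\sum_i\sat g_i\Bigr)dt\Bigr\|_\infty
\le\frac{14\pi(D+1)}{\lambda}.
\]
This bound is independent of $t_2-t_1$: errors in reading the offsets
do not accumulate.

Let $w:=\omega_o+\gamma\nabla F(R_o)$. We have
$\gamma/\lambda=1600\gamma_0a$, and~\eqref{eq:tight} gives
$\|\frac1n\sum_i\sat g_i-\nabla F(R_o)\|\le\delta+7aD$. Hence
$\|\int_{t_1}^{t_2}w\|\le CD\delta$ if $t_2-t_1\le1/\gamma$.

Finally, take any interval in $[10,\infty)$ of length at most
$1/\gamma$. By Lemma~\ref{l:pace}(i), removing $J$ intervals of length
$15aD$ leaves at most $J+1$ quiet intervals. Since
$\|w\|\le5\gamma+\beta\Pi$, the removed part contributes at most
$75J\gamma aD+3Ja\beta$ to $\int\|w\|$. So $\eta(10)\le CJD\delta$. For
small $\delta$, we also have $\int\|w\|\le6$ on all intervals of length
$1/\gamma$, and $\eta(0)\le50\gamma+3Ja\beta+\eta(10)\le\eta_0$.
Lemma~\ref{l:descent} and~\eqref{eq:tight} give the upper bound
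in~(iii) and its transient estimate. \hfill$\square$

\begin{remark}[Role of the topology]
The Euler characteristic and boundedness enter the square-root lower
bounds only through Lemma~\ref{l:eq}. The equilibria found there may be
unstable, so the theorem concerns guarantees for every initial memory,
rather than almost every one. On the other hand, the limit of a
convergent $0$-solution is an equilibrium. The same lower bounds thus
hold, whatever the memory, for every protocol that comes to rest when
its sensors are perfect. Beating $\sqrt\delta$ requires perpetual
activity.
\end{remark}

\section{Illustrative Example}

We give an analytical example; no simulations are reported. Two agents
rotate about a unit axis $\xi$, with $R_i=\Exp(\vartheta_i\xi)$. Both
sensors have the same constant bias,
$Y_{ij}=R_i^\top R_j\Exp(\delta\xi)$.

Let both targets be $I$, and start both agents there. Under the
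signum--gradient law of~\cite{wr} with gains $\alpha>\gamma$, they move
together with $\dot\vartheta_i=\alpha-\gamma\sin\vartheta_i>0$. They
leave the operating ball and spin forever, however small $\delta>0$ is.

Under the proportional law $\omega_i=K\Log Y_{ij}-\nabla f_i$ with
$K\delta<1$, the same data give an equilibrium at
$\vartheta_i=\arcsin(K\delta)$. With opposite targets and no bias, its
error is of order $1/K$. Balancing the two gives $\sqrt\delta$.
Theorem~\ref{thm}(ii) shows that no bounded Euclidean controller
escapes this trade-off, and Theorem~\ref{thm}(iii) shows that one extra
state on a circle does.

\section{Conclusion}

Exact optimization from relative measurements cannot be made robust to
sensor errors. Once exactness is given up, the optimal error on every
connected graph is of order $\sqrt\delta$ or $\delta$, according as the
Euler characteristic of the joint controller state space is nonzero or
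zero. The dependence on the graph is sharp in the linear regime, and
sharp up to a logarithmic factor on trees in the square-root regime. We
have not determined the coefficient of $\sqrt\delta$ on graphs with
cycles. Our protocols assume a known noise bound, a precomputed
spanning tree and velocity inputs.

\end{document}
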